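\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Minimax estimation and simultaneous inference for causal quantile exposure-response functions via matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized propensity score matching gives an estimator of the causal quantile exposure-response function that is known to be pointwise asymptotically normal, at a rate slower than $N^{-1/3}$. We show that the same matching algorithm supports the minimax rate $N^{-\beta/(2\beta+1)}$, and its uniform counterpart, for every smoothness level $\beta$ of the marginal potential outcome distribution. No bias correction is needed. It suffices to take a caliper much smaller than the bandwidth and to smooth across exposure bins, and the caliper $N^{-1/2}$ serves for all $\beta>1/2$. When the score has a regular distribution, the conditional law of the outcome may be discontinuous in both the exposure and the covariates. The score is fitted on the same sample, and has to determine the true propensity density only through an unknown link. We also obtain a uniform Bahadur representation, an explicit limiting variance, and confidence bands with asymptotically exact coverage over exposure and quantile levels jointly.
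\end{abstract}

\noindent{\it Keywords: Caliper, Continuous treatment, Generalized propensity score, Minimax rate, Multiplier bootstrap, Quantile effect}

\section{Introduction}

A change in a dose or in a pollution level can leave the typical outcome almost unchanged and still move its upper tail. The Quantile Exposure-Response Function (QERF) records such effects. It gives a quantile of the outcome that would be observed if the whole population received a given exposure. Its increments are the Quantile Exposure Effects (QEEs). Analysts usually read several of these curves over a range of exposures, so they need accurate estimates and confidence statements that hold for all the curves at once.

For a binary treatment, Firpo (2007) estimated quantile effects by propensity score weighting. For continuous treatments, Galvao and Wang (2015) studied weighting, and Kennedy et al.\ (2017) and Su, Ura and Zhang (2019) developed doubly robust methods for means and quantiles. Recently Ai, Huang and Zhang (2026) and Jiang et al.\ (2026) constructed uniform bands at a fixed quantile level from local linear fits with sieve or neural network weights. All these methods rely on consistent estimation of the Generalized Propensity Score (GPS, Hirano and Imbens 2004), of its inverse, or of an outcome regression.

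Matching uses no inverse weights and is completed before the outcomes are examined. With a binary treatment, Galvao, Hounyo and Lu (2026) obtained simultaneous bands for matched quantile effects. They assume a correctly specified score, rounded coefficients and a Lipschitz conditional outcome distribution. For continuous exposures, Wu et al.\ (2024) introduced GPS matching within exposure bins of half-width $\delta$, called the caliper.

The work closest to ours is that of Merlo et al.\ (2023), who applied this design to the QERF. Their main theorem states that, at one exposure and one quantile level, the matching estimator is asymptotically normal with error of order $(N\delta)^{-1/2}$. It assumes a parametric GPS model, a Lipschitz conditional outcome distribution and $\delta=o(N^{-1/3})$. The error is therefore of larger order than $N^{-1/3}$, however smooth the QERF is. Both papers leave faster rates open and suggest the regression correction of Abadie and Imbens (2011).

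In this paper we show that no correction is needed. We keep the matching algorithm and strengthen the theorem in three ways.

First, local polynomial smoothing across bins attains the pointwise and uniform minimax rates for every $\beta>0$. The reason is that matching and smoothing have separate errors. The former is of order $\delta+(N\delta)^{-1}$ up to logarithms. This order is sharp, and at $\delta=N^{-1/2}$ it is below every nonparametric rate.

Second, only the marginal distribution of the potential outcome has to be smooth, provided that the score distribution is regular. The fitted score need not converge to the GPS. For example, a Gaussian exposure model may be used when the errors are symmetric and non-Gaussian. Optimal rates are then reached although neither nuisance function is estimated consistently.

Third, we give the limiting variance in closed form and construct bands that are simultaneous in the exposure and the quantile level. The ordinary bootstrap can fail for matching (Abadie and Imbens 2008), but we prove that a multiplier bootstrap over bins is valid. It requires no rematching, sample splitting or density estimation.

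Several of our ingredients have precedents. The sufficiency of a balancing score goes back to Rosenbaum and Rubin (1983), and Waernbaum (2012) studied the resulting robustness of matching. Sharpnack (2019) and Lin, Ding and Han (2023) viewed matching counts as density ratio estimates, and the former proved consistency without outcome smoothness. Spacing arguments and the variance factor $1+1/(2M)$ for $M$ matches come from Abadie and Imbens (2006, 2016). The factor $3/2$ also appears in Wu et al.\ (2024). Brown, Cai and Zhou (2008) used binning to reduce robust regression to a nearly Gaussian problem. Our bands invert a distribution function, following Woodruff (1952). Their analysis adapts the interpolation argument of Chernozhukov, Chetverikov and Kato (2013), which Kissel and Lei (2022) combined with stability in the study of cross-validation.

Section \ref{sec:met} sets out the model. Section \ref{sec:est} defines the estimator and states the results. Section \ref{sec:ex} verifies the assumptions in a standard model and shows that the matching error is sharp. Section \ref{sec:con} discusses limitations. The proofs follow in the Supplementary Materials.

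\section{Methodology}\label{sec:met}

We observe $N$ independent copies $(Y_j,W_j,\bC_j)$ of an outcome $Y$, an exposure $W$ and covariates $\bC$ with law $P_\bC$. The exposure range of interest is scaled to $[0,1]$, and $W$ may fall outside it. Let $e(t,\bc)$ be the GPS, that is, the density of $W$ at $t$ given $\bC=\bc$. Let $F_t$ be the distribution function of the potential outcome $Y(t)$. For $\tau$ in a compact interval $\cT\subset(0,1)$, the QERF and the QEE are
\[
q_\tau(w)=\inf\{y:F_w(y)\ge\tau\},\qquad \Delta_\tau(w,w')=q_\tau(w)-q_\tau(w').
\]
Fix constants $\kappa\ge2$, $\eta\in(0,1]$ and $\beta>0$, and a bounded open interval $\cI$ that contains every $[q_\tau(w)-1/\kappa,\,q_\tau(w)+1/\kappa]$. The following conditions are imposed for all $t,t'\in[0,1]$ and $y\in\cI$.

\begin{assumption}\label{a1}
(Consistency and Unconfoundedness) The distribution function $F(\cdot\mid t,\bc)$ of $Y$ given $W=t$, $\bC=\bc$ is also that of $Y(t)$ given $\bC=\bc$.
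\end{assumption}

\begin{assumption}\label{a2}
(Overlap) $1/\kappa\le e(t,\bc)\le\kappa$ for all $\bc$.
\end{assumption}

Thus $F_t(y)=\E F(y\mid t,\bC)$, and both estimands are identified. Matching uses a working score $s_\theta(t,\bc)\in[-\kappa,\kappa]$. Its parameter ranges over a closed Euclidean ball $\Theta$ with centre $\theta_0$.

\begin{assumption}\label{a3}
(Working Score) The score is $\kappa$-Lipschitz in $\theta$, and
\[
e(t,\bc)=H(t,s_{\theta_0}(t,\bc))
\]
for an unknown $\kappa$-Lipschitz function $H:[0,1]\times[-\kappa,\kappa]\to[1/\kappa,\kappa]$. The fitted parameter satisfies
\[
\wh\theta=\theta_0+\frac1N\sum_{j=1}^N\psi(W_j,\bC_j)+O_p(N^{-1}),
\]
where $\E\psi=0$, $\E\|\psi\|^2\le\kappa$, and $\|\psi(t,\bc)\|\le\kappa$ for $t\in[0,1]$.
\end{assumption}

A correctly specified GPS is the case where $H(t,r)=r$ on the range of the score. The expansion of $\wh\theta$ is the usual one for smooth likelihood and quasi-likelihood estimators. Define
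\[
e_\theta(t,r)=\E[e(t,\bC)\mid s_\theta(t,\bC)=r],\qquad
F_\theta(y\mid t,r)=\frac{\E[e(t,\bC)F(y\mid t,\bC)\mid s_\theta(t,\bC)=r]}{e_\theta(t,r)}.
\]
The second quantity is the distribution function of $Y$ given the exposure and the score.

\begin{assumption}\label{a4}
(Regular Design or Regular Outcome) For all $\theta\in\Theta$ and all Borel sets $E$ with Lebesgue measure $|E|$, we have $\PP(s_\theta(t,\bC)\in E)\le\kappa|E|^\eta$. Write $g_{t,\theta}$ for the density of $s_\theta(t,\bC)$. At least one of the following holds for all $\theta\in\Theta$.
\begin{itemize}
\item[(a)] $\int|g_{t,\theta}-g_{t',\theta}|\le\kappa|t-t'|$. Moreover, for every $x\ge2$, $g_{t,\theta}$ is within $L^1$ distance $1/x$ of a density supported on a subinterval of $[-\kappa,\kappa]$, on which its logarithm has total variation at most $\kappa\log x$.
\item[(b)] $\int(g_{t,\theta}-\kappa g_{t',\theta})_+\le\kappa|t-t'|$, and $F_\theta(y\mid t,r)$ is $\kappa$-Lipschitz in $(t,r)$.
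\end{itemize}
\end{assumption}

Alternative (b) is of the type used in earlier work on matching. Its integral condition holds, for a suitable $\kappa$, if the densities are bounded above and below on intervals whose endpoints are Lipschitz in $t$. Alternative (a) does not involve the outcome, and it allows score densities that vanish, jump or diverge.

\begin{assumption}\label{a5}
(Marginal Smoothness) On $\cI$, $F_t$ has a density $f_t$ with values in $[1/\kappa,\kappa]$. The map $t\mapsto F_t(y)$ has $\lceil\beta\rceil-1$ derivatives bounded by $\kappa$, and the last is H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $\kappa$. Finally, $1/\kappa\le F_\theta(y\mid t,r)\le1-1/\kappa$.
\end{assumption}

\section{Estimation}\label{sec:est}

The first step is the algorithm of Wu et al.\ (2024) with scale parameter $\lambda=1$, which is the case covered by the theory of Merlo et al.\ (2023). Divide $[0,1]$ into bins $B_1,\dots,B_L$ of length $2\delta$ with centres $w_l$. The $n_l$ units with $W_j\in B_l$ are the \emph{donors} of bin $l$. Fix $M\ge1$. A covariate value $\bc$, called a \emph{template}, is matched in bin $l$ to the $M$ donors with the smallest values of
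\[
|s_{\wh\theta}(W_j,\bC_j)-s_{\wh\theta}(w_l,\bc)|.
\]
Ties are broken by index. All of $\bC_1,\dots,\bC_N$ serve as templates in every bin. If donor $j$ is used $K_j$ times, the matched distribution function of bin $l$ is
\[
\wh F^{(l)}(y)=\frac1{NM}\sum_{j:W_j\in B_l}K_j\one(Y_j\le y).
\]
We set it to zero if $n_l<M$.

The second step smooths across bins and inverts:
\begin{equation}\label{est}
\wh F_w(y)=\sum_{l=1}^La_l(w)\wh F^{(l)}(y),\qquad
\wh q_\tau(w)=\inf\{y\in\cI:\wh F_w(y)\ge\tau\}.
\end{equation}
We put $\wh\Delta_\tau(w,w')=\wh q_\tau(w)-\wh q_\tau(w')$. For a bandwidth $h\ge\delta$, the weights are nonrandom and satisfy
\begin{equation}\label{weights}
\begin{gathered}
|a_l(w)|\le\frac{\kappa\delta}{h}\one(|w_l-w|\le h),\qquad
\sum_la_l(w)(w_l-w)^i=\one(i=0)\quad\text{for integers }0\le i<\beta,\\
\sum_l|a_l(w)-a_l(w')|\le\frac{\kappa|w-w'|}{h}\quad\text{for $w,w'$ in the same bin.}
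\end{gathered}
\end{equation}
When $h/\delta\to\infty$, these properties hold for local polynomial weights on the bin centres with, say, the Epanechnikov kernel (see Tsybakov 2009, Section 1.6). For $\beta\le1$ we may also take $h=\delta$ and $a_l(w)=\one(w\in B_l)$. With $M=1$, this choice gives the empirical matching estimator of Merlo et al.\ (2023).

\subsection{Asymptotic Properties}

Write
\[
n=N\delta,\qquad b=\delta+\frac1{N\delta},\qquad \rho=(Nh)^{-1/2}.
\]
Throughout we impose Assumptions \ref{a1}--\ref{a5}, \eqref{weights} and, for some arbitrarily small $\gamma>0$,
\begin{equation}\label{tune}
b\le\rho N^{-\gamma}.
\end{equation}
For $h=\delta=N^{-a}$ this means $1/3<a<1$, so every power-law caliper allowed by Merlo et al.\ (2023) is included. The symbol $\nu$ denotes a positive exponent that may change between occurrences, and $\lesssim$ hides constants that do not depend on $N$.

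We first compare a matched unit with a unit from a randomized experiment.

\begin{lemma}[Balance]\label{lem:bal}
Fix $\theta\in\Theta$ and condition on $n_l\in[n/\kappa,3\kappa n]$. Match an independent template from $P_\bC$ in bin $l$ using $s_\theta$, and let $J$ be one of its $M$ matches chosen at random. Put $\epsilon_\theta=(\log N)^2(b+\|\theta-\theta_0\|)$.

Under Assumption \ref{a4}(a), the law of $(W_J,\bC_J,Y_J)$ is within total variation distance $O(\epsilon_\theta)$ of
\[
(2\delta)^{-1}\one(t\in B_l)\,dt\,P_\bC(d\bc)\,F(dy\mid t,\bc).
\]
Under either alternative, $\sup_{y\in\cI}|\PP(Y_J\le y)-F_{w_l}(y)|\lesssim\epsilon_\theta+\delta^\beta$.
\end{lemma}

\begin{theorem}[Bahadur Representation and Rates]\label{thm:rate}
Uniformly in $(w,\tau)\in[0,1]\times\cT$,
\begin{equation}\label{bahadur}
F_w(\wh q_\tau(w))-\tau=-\{\wh F_w(q_\tau(w))-\tau\}+O_p(h^\beta+\rho N^{-\nu}).
\end{equation}
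For each $(w,\tau)$, we have $\wh q_\tau(w)-q_\tau(w)=O_p(h^\beta+\rho)$. If $h/\delta\ge N^\gamma$, then
\[
\sup_{w,\tau}|\wh q_\tau(w)-q_\tau(w)|=O_p\big(h^\beta+\rho\sqrt{\log N}\big).
\]
\end{theorem}

The bounds depend on the law of the data only through the constants in the assumptions and the remainder in Assumption \ref{a3}. They are therefore uniform over classes in which these are controlled.

\begin{corollary}[Minimax Rates]\label{cor:mm}
Let $\delta\asymp N^{-a}$ with
\[
\frac{\max(1,\beta)}{2\beta+1}<a<\frac{\beta+1}{2\beta+1}.
\]
The bandwidth $h\asymp N^{-1/(2\beta+1)}$ gives pointwise error $O_p(N^{-\beta/(2\beta+1)})$. The bandwidth $h\asymp(\log N/N)^{1/(2\beta+1)}$ gives uniform error $O_p((\log N/N)^{\beta/(2\beta+1)})$. For $\kappa$ large enough, no estimator improves either rate uniformly over the model.
\end{corollary}

The value $a=1/2$ is admissible for every $\beta>1/2$. The matched set can thus be built once, before anything is known about the outcome.

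\begin{theorem}[Asymptotic Normality]\label{thm:clt}
Let Assumption \ref{a4}(a) hold and $h^\beta=o(\rho)$. Fix $(w,\tau)$ and put $y=q_\tau(w)$. Suppose that $f_w$ is continuous at $y$ and that
\begin{equation}\label{cont}
\int|F_\theta(y\mid t,r)-F_{\theta_0}(y\mid w,r)|\,g_{t,\theta}(r)\,dr\to0\quad\text{as }(t,\theta)\to(w,\theta_0).
\end{equation}
Then
\[
\Big\{\frac{2N\delta}{\sum_la_l(w)^2}\Big\}^{1/2}\{\wh q_\tau(w)-q_\tau(w)\}\overset d\to\mathcal N(0,\Sigma_\tau(w)),
\]
where, with $Q=F_{\theta_0}(y\mid w,s_{\theta_0}(w,\bC))$,
\[
\Sigma_\tau(w)=\Big(1+\frac1{2M}\Big)\frac1{f_w(y)^2}\,\E\Big[\frac{Q(1-Q)}{e(w,\bC)}\Big].
\]
\end{theorem}

\begin{corollary}[Asymptotic Normality of the QEE]\label{cor:qee}
If the hypotheses of Theorem \ref{thm:clt} hold at $w\ne w'$, then
\[
\frac{(2N\delta)^{1/2}\{\wh\Delta_\tau(w,w')-\Delta_\tau(w,w')\}}
{\{\Sigma_\tau(w)\sum_la_l(w)^2+\Sigma_\tau(w')\sum_la_l(w')^2\}^{1/2}}\overset d\to\mathcal N(0,1).
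\]
\end{corollary}

Condition \eqref{cont} is continuity in mean, with no rate and no continuity in $r$. None of our other results uses it.

The unknown link also allows the variance to be reduced at the design stage. Adding a large multiple of a cell number to the score produces exact matching on a finite partition of the covariates, and preserves Assumption \ref{a3} with a larger $\kappa$. Suppose the augmented scores satisfy the other hypotheses. Let $M\to\infty$ and let the partitions increase to the Borel $\sigma$-field. By martingale convergence, $\Sigma_\tau(w)$ tends to
\[
f_w(y)^{-2}\,\E\big[F(y\mid w,\bC)\{1-F(y\mid w,\bC)\}/e(w,\bC)\big].
\]
This is the variance constant of the weighting estimator of Ai, Huang and Zhang (2026). A fixed $M$ and a fixed partition therefore come arbitrarily close to it.

For inference, define the bin residuals and a standard error on the probability scale by
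\[
\wh r_l(\tau)=\wh F^{(l)}(\wh q_\tau(w_l))-\tau,\qquad
\wh\sigma^2(w,\tau)=\sum_la_l(w)^2\,\wh r_l(\tau)^2.
\]
Let $\mathbb G$ be the product of $\{0,1/N,\dots,1\}$ with $N+1$ equally spaced points spanning $\cT$. Draw independent standard normal $Z_1,\dots,Z_L$. For a fixed $\alpha\in(0,1)$, let $\wh c$ be the $(1-\alpha)$ quantile, given the data, of
\[
\max_{(w,\tau)\in\mathbb G}\ \Big|\sum_la_l(w)\wh r_l(\tau)Z_l\Big|\Big/\wh\sigma(w,\tau).
\]

\begin{theorem}[Simultaneous Confidence Bands]\label{thm:band}
Suppose that $h/\delta\ge N^\gamma$ and $h^\beta\le\rho N^{-\gamma}$. Under either alternative of Assumption \ref{a4},
\[
\PP\Big(\wh q_{\tau-\wh c\,\wh\sigma(w,\tau)}(w)\le q_\tau(w)\le\wh q_{\tau+\wh c\,\wh\sigma(w,\tau)}(w)\ \text{ for all }(w,\tau)\in[0,1]\times\cT\Big)\to1-\alpha.
\]
The maximal width of the band is $O_p(\rho\sqrt{\log N})$. Moreover, for each $(w,\tau)$,
\[
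\{F_w(\wh q_\tau(w))-\tau\}/\wh\sigma(w,\tau)\overset d\to\mathcal N(0,1).
\]
\end{theorem}

Differences of the endpoints cover all QEEs at once with asymptotic probability at least $1-\alpha$.

\section{Examples}\label{sec:ex}

\subsection{A Misspecified Gaussian Score}

Let $W=\vartheta_0'\bC+\epsilon_W$. Suppose that $\bC$ consists of an intercept and a vector with a compactly supported log-concave density, and that some slope is nonzero. Let $\epsilon_W$ be independent of $\bC$, with a finite fourth moment and a positive, symmetric, twice continuously differentiable density $f_\epsilon$. Student errors with more than four degrees of freedom qualify.

Fit the normal density $s_\theta(t,\bc)=\phi_\sigma(t-\vartheta'\bc)$, with $\theta=(\vartheta,\sigma)$, by Gaussian maximum likelihood, and take $\Theta$ small. Least squares and the residual standard deviation have the expansion in Assumption \ref{a3}. Write $r=\phi_\sigma(u)$, where $u=|t-\vartheta'\bc|$ lies in a fixed interval $[0,u_0]$. Overlap holds because $f_\epsilon$ is positive and continuous. At $\theta_0$ the link is $H(t,r)=f_\epsilon(u)$, which is Lipschitz because $|f_\epsilon'(u)|\lesssim u\asymp|\phi_\sigma'(u)|$.

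The index $\vartheta'\bC$ has a uniformly bounded unimodal density $f_\vartheta$, and
\[
g_{t,\theta}(r)=\frac{f_\vartheta(t-u)+f_\vartheta(t+u)}{|\phi'_\sigma(u)|}\lesssim\{\phi_\sigma(0)-r\}^{-1/2}.
\]
So we may take $\eta=1/2$. Since $f_\vartheta$ has bounded variation, its translates are Lipschitz in $L^1$, and hence so is $t\mapsto g_{t,\theta}$. Now replace $f_\vartheta$ by $\max(f_\vartheta,\epsilon)$, restrict to $u\in[\epsilon,u_0]$ and renormalize. This changes $g_{t,\theta}$ by $O(\epsilon)$ in $L^1$, and the logarithm of the result has variation $O(\log(1/\epsilon))$. Thus Assumption \ref{a4}(a) holds.

Theorems \ref{thm:rate} and \ref{thm:band} then apply to every outcome that satisfies Assumptions \ref{a1} and \ref{a5}, although the fitted GPS is inconsistent unless the errors are Gaussian. Merlo et al.\ (2023) observed robustness of this kind in simulations. Their design has unbounded covariates and heavier tails than we allow.

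\subsection{Sharpness of the Matching Error}

Neither term of $b$ can be removed from Lemma \ref{lem:bal}, even when the QERF is constant and the score is known.

\begin{proposition}\label{prop}
Let $M=1$, $\delta\to0$ and $N\delta\ge N^\gamma$. There is a sequence of laws satisfying Assumptions \ref{a1}--\ref{a5} with common constants, for which $F_t$ does not depend on $t$ and
\[
\min_l|\E\wh F^{(l)}(0)-F_{w_l}(0)|\gtrsim\delta+\frac1{N\delta}.
\]
\end{proposition}

Up to logarithms, $\delta\asymp N^{-1/2}$ therefore minimizes the worst-case matching bias.

\section{Conclusions}\label{sec:con}

The $N^{-1/3}$ barrier for GPS matching comes from using one scale both to remove confounding and to smooth the curve. Once the two scales are separated, the matched set gives minimax estimators of the QERF and simultaneous bands, with no outcome model.

Some restrictions remain. We keep strict overlap, $\lambda=1$ and a finite-dimensional working score, so nonparametric weighting covers exposure mechanisms that we do not. If the parametric GPS is correct, inverse weighting can reach the same rates, and the advantage of matching lies in tolerating an unknown link. Our hypotheses are also not literally nested with those of Merlo et al.\ (2023). In particular, we require the polynomial margin in \eqref{tune}, a second-order remainder for $\wh\theta$ and conditions on the score distribution. Finally, the bands are undersmoothed, and we have not studied data-driven tuning or finite-sample performance.

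\bigskip
\begin{center}{\bf SUPPLEMENTARY MATERIALS}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Preliminaries}

Put $k=h/\delta$ and $A_w=\{l:|w_l-w|\le h\}$. Conditions \eqref{weights} and \eqref{tune} imply
\begin{gather*}
2N^{-1/2}\le b\le\rho N^{-\gamma},\qquad \rho\le n^{-1/2}\le N^{-\gamma},\qquad h\le N^{-2\gamma},\\
|A_w|\le2k,\qquad \sum_l|a_l(w)|\lesssim1,\qquad\sum_la_l(w)^2\asymp1/k.
\end{gather*}
Let $\cG$ record which bin, if any, contains each $W_j$. By Chernoff's bound, $\max_l|n_l/\E n_l-1|=o_p(1)$. We work on the event that all $n_l\in[n/\kappa,3\kappa n]$. Unless stated otherwise, expectations of sample quantities and the $L^m$ norms $\|\cdot\|_m$ are conditional on $\cG$. Given $\cG$, the units are independent, and identically distributed within each bin. Constants may depend on $m$.

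An event is \emph{overwhelming} if its complement has probability $O(N^{-D})$ for every $D$. Markov's inequality and a union bound give the following principle.
\begin{itemize}
\item[(U)] If polynomially many variables have $L^m$ norms $\lesssim x_N$ for every $m$, then for every $\epsilon>0$ it is overwhelming that all of them are at most $N^\epsilon x_N$ in absolute value.
\end{itemize}

\paragraph{A moment inequality.} Let $Z$ be a bounded function of independent variables, and let $Z^{-j}$ be bounded and not depend on the $j$th variable. For $m\ge2$,
\begin{equation}\label{es}
\|Z-\E Z\|_m\lesssim\Big\|\Big\{\sum_j(Z-Z^{-j})^2\Big\}^{1/2}\Big\|_m.
\end{equation}
Indeed, the Doob martingale of $Z$ has differences $\E[Z-Z^{-j}\mid\mathcal F_j]-\E[Z-Z^{-j}\mid\mathcal F_{j-1}]$. Apply Burkholder's square function inequality, conditional Jensen, and the bound $\|\sum_j\E[z_j\mid\mathcal H_j]\|_{m/2}\le(m/2)\|\sum_jz_j\|_{m/2}$, valid for $z_j\ge0$ and any filtration $(\mathcal H_j)$ (Burkholder 1973). For independent centred summands, \eqref{es} gives
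\begin{equation}\label{mz}
\Big\|\sum_l\zeta_l\Big\|_m\lesssim\Big(\sum_l\|\zeta_l\|_m^2\Big)^{1/2}.
\end{equation}

\paragraph{Spacings.} Fix $l$ and $\theta$. Let $p$ be the density of the donor scores $S_j=s_\theta(W_j,\bC_j)$, and let $g=g_{w_l,\theta}$ be that of the template score. If $\bar g$ is the average of $g_{t,\theta}$ over $B_l$, overlap gives $\kappa^{-2}\bar g\le p\le\kappa^2\bar g$. Under either alternative of Assumption \ref{a4}, convexity gives $\int(g-\kappa\bar g)_+\le\kappa\delta$. Hence the measure
\[
\mu_\theta(d\bc)=\min(1,\kappa^3p/g)(s_\theta(w_l,\bc))\,P_\bC(d\bc)
\]
is at most $P_\bC$, has mass at least $1-\kappa\delta$, and gives the template score a density at most $\kappa^3p$.

The donor scores cut the line into $n_l+1$ intervals. Their $p$-masses $D_0,\dots,D_{n_l}$ are uniform spacings. With $\Gamma=\max_iD_i$,
\begin{equation}\label{gaps}
\|D_i\|_m\lesssim\frac1n,\qquad\|\Gamma\|_m\lesssim\frac{\log N}n,\qquad\PP\Big(\Gamma>\frac{4\log N}{n_l}\Big)\le2N^{-3}.
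\end{equation}
Call $r$ \emph{near} $x$ if at most $M+1$ donor scores lie strictly between them. The points near $x$ are covered by a bounded number of the intervals. So the templates whose score is near $x$ have $\mu_\theta$-mass $O(\Gamma)$.

\section{Proof of Lemma \ref{lem:bal}}

Put $\varepsilon=\|\theta-\theta_0\|$ and let $R\sim g$ be the template score. By Assumption \ref{a3},
\[
e_\theta(t,r)=H(t,r)+O(\varepsilon),\qquad e(t,\bc)/e_\theta(t,s_\theta(t,\bc))=1+O(\varepsilon).
\]
The match depends on the donors only through their scores. Given $(W_J,S_J)=(t,r)$, the pair $(\bC_J,Y_J)$ therefore has the population law given exposure $t$ and score $r$. Mixing that law over $r\sim g_{t,\theta}$ gives
\begin{equation}\label{mix}
\frac{e(t,\bc)}{e_\theta(t,s_\theta(t,\bc))}P_\bC(d\bc)F(dy\mid t,\bc)=\{1+O(\varepsilon)\}P_\bC(d\bc)F(dy\mid t,\bc).
\end{equation}

\paragraph{Alternative (b).} The score $R$ is near every point between $R$ and $S_J$. Integrating over such points in $[-\kappa,\kappa]$ gives $\E|S_J-R|\lesssim\E\Gamma+\delta$. The Lipschitz condition then yields
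\[
\PP(Y_J\le y)=\E F_\theta(y\mid w_l,R)+O(b\log N).
\]
By \eqref{mix}, the expectation equals $F_{w_l}(y)+O(\varepsilon)$.

\paragraph{Alternative (a), Step 1: an ideal bin.} Let $g^*$ be the approximation to $g$ given by Assumption \ref{a4}(a) with $x=N$. Let $p^*$ be the density proportional to $H(w_l,\cdot)g^*$. Then $\kappa^{-2}\le g^*/p^*\le\kappa^2$ on their common support, where both logarithms have variation $O(\log N)$.

An \emph{ideal donor} has exposure $W_j^*$ uniform on $B_l$ and an independent score $S^*_j\sim p^*$. An ideal template has score $R^*\sim g^*$. The density of $(W_j,S_j)$ is proportional to $e_\theta(t,r)g_{t,\theta}(r)$, so it is within $O(\delta+\varepsilon)$ of the ideal density in $L^1$. Couple the donors independently so that each differs from its ideal version with probability $O(\delta+\varepsilon)$. Independently, couple $R$ and $R^*$ so that they differ with probability at most $1/N$.

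Suppose that $R=R^*$ and that, relative to the ideal scores, $R^*$ is near neither $S_j$ nor $S^*_j$ for any altered donor $j$. Then the ordered lists of $M$ matches coincide and consist of unaltered donors. Each altered donor excludes a set of $g^*$-mass $O(\Gamma^*)$, where $\Gamma^*$ is the largest ideal spacing. By \eqref{gaps},
\begin{equation}\label{couple}
\PP(\text{the actual and ideal matches differ})\lesssim(\delta+\varepsilon)\log N.
\end{equation}

\paragraph{Step 2: the ideal match.} Its exposure is uniform and independent of its score. The score has density
\[
\pi(s)=p^*(s)\int g^*(r)\,u_M\Big(\int_{|x-r|<|s-r|}p^*(x)\,dx\Big)dr,
\]
where $u_M(v)=(n_l/M)\PP(\mathrm{Bin}(n_l-1,v)<M)$. This function is the average of the densities of the first $M$ order statistics of $n_l$ uniform variables. With $z=4M(\log N)/n_l$, \eqref{gaps} gives $\int_0^zu_M\ge1-2N^{-3}$.

Consider the points of the support that are separated from $s$ by $p^*$-mass at most $z$. Let $\omega(s)$ be the sum of the oscillations of $\log g^*$ and $\log p^*$ over these points. Passing to the quantile scale of $p^*$ and integrating the variation gives
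\begin{equation}\label{osc}
\int\omega\,p^*\lesssim z\log N.
\end{equation}

Suppose $s$ has $p^*$-mass at least $z$ on each side. For $r>s$, substitute $r=s+x/2$ and put $v(x)=\int_s^{s+x}p^*$. This part of $\pi(s)$ is at least
\[
\frac12\int_{0<v(x)<z}\frac{p^*(s)g^*(s+x/2)}{p^*(s+x)}\,u_M(v(x))\,v'(x)\,dx\ \ge\ \frac12g^*(s)e^{-\omega(s)}(1-2N^{-3}).
\]
The part with $r<s$ obeys the same bound. Therefore
\[
\int(g^*-\pi)_+\lesssim N^{-3}+z+\int\omega\,p^*\lesssim\frac{(\log N)^2}n.
\]
Together with \eqref{couple} and Assumption \ref{a4}(a), this puts the law of $(W_J,S_J)$ within $O(\epsilon_\theta)$ of $(2\delta)^{-1}g_{t,\theta}(r)\,dt\,dr$. Now \eqref{mix} proves the total variation bound. The last assertion follows because the average of $F_t(y)$ over $B_l$ is $F_{w_l}(y)+O(\delta+\delta^\beta)$. \qed

\section{Reduction to Independent Bins}

Let $\mathcal J_\theta(\bc)$ be the set of matches of $\bc$ in bin $l$ under $s_\theta$. Define
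\[
\widetilde F^{(l)}(y,\theta)=\int\frac1M\sum_{j\in\mathcal J_\theta(\bc)}\one(Y_j\le y)\,P_\bC(d\bc),\qquad
\xi_l(y,\theta)=\widetilde F^{(l)}(y,\theta)-\E\widetilde F^{(l)}(y,\theta).
\]
Given $\cG$, the fields $\xi_1,\dots,\xi_L$ are independent.

\paragraph{Unstable templates.} Fix $(y,\theta)$ and $u,\epsilon>0$. \emph{Flag} a donor if its outcome lies in $\cI\cap[y-u,y+u]$, or if its score is within $4\kappa\epsilon$ of that of a donor with a smaller index. Let $\cB$ be the set of templates whose score is either near the score of a flagged donor, or within $2\kappa\epsilon$ of the midpoint of two donor scores at most $M+1$ ranks apart.

Outside $\cB$, the distances to the $M+2$ nearest donors differ pairwise by more than $4\kappa\epsilon$. Moving $\theta$ by at most $\epsilon$ changes each distance by at most $2\kappa\epsilon$. Hence, outside $\cB$, the ordered list of the $M+1$ nearest donors and their indicators $\one(Y_j\le y')$ are the same for all $y'\in\cI$ and $\theta'\in\Theta$ with $|y'-y|\le u$ and $\|\theta'-\theta\|\le\epsilon$.

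Put $v=u+(n\epsilon)^\eta+1/n$. Given the earlier donors, a donor is flagged with probability $O(v)$, by Assumptions \ref{a2}, \ref{a4} and \ref{a5}. The number of flags is thus stochastically dominated by a binomial variable and has $L^m$ norm $O(nv)$. The midpoint neighbourhoods have total length $O(n\epsilon)$, and so have template mass $O((n\epsilon)^\eta)$. By \eqref{gaps} and H\"older's inequality,
\begin{equation}\label{bad}
\|\mu_\theta(\cB)\|_m\lesssim v\log N.
\end{equation}

\begin{lemma}\label{lem:mom}
Uniformly in $l$, $y\in\cI$ and $\theta\in\Theta$, we have $\|\xi_l(y,\theta)\|_m\asymp n^{-1/2}$ for every $m\ge2$. For each $\nu_0>0$ there is $\nu>0$, not depending on $m$, such that
\[
|y-y'|+n\|\theta-\theta'\|\le N^{-\nu_0}\quad\Longrightarrow\quad\|\xi_l(y,\theta)-\xi_l(y',\theta')\|_m\lesssim n^{-1/2}N^{-\nu}.
\]
\end{lemma}

\begin{proof}
Replacing $P_\bC$ by $\mu=\mu_\theta\wedge\mu_{\theta'}$ in either statistic changes it by $O(\delta)$, and $\delta\le n^{-1/2}N^{-\gamma}$. After this replacement we apply \eqref{es}, with $Z^{-j}$ obtained by deleting donor $j$.

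For a single statistic, $|Z-Z^{-j}|$ is at most a constant times the sum of the $2M$ spacings around $S_j$. So \eqref{gaps} gives the upper bound. For the lower bound, condition on all $(W_j,S_j)$. Then $\widetilde F^{(l)}$ is a convex combination of $n_l$ independent indicators, whose variances are bounded below by Assumption \ref{a5}.

Let $Z$ now be the difference of the two statistics, and define $\cB$ with $u=n\epsilon=N^{-\nu_0}$. Templates outside $\cB$ contribute nothing to $Z$ or to any $Z^{-j}$. Consequently
\[
|Z-Z^{-j}|\le2\mu\{\bc\in\cB:j\in\mathcal J_\theta(\bc)\cup\mathcal J_{\theta'}(\bc)\}.
\]
The maximum of the right side over $j$ is $O(\Gamma_\theta+\Gamma_{\theta'})$, where the subscript indicates the score used. Its sum over $j$ is $O(\mu(\cB))$. By \eqref{es}, \eqref{gaps} and \eqref{bad}, $\|Z-\E Z\|_m\lesssim(v/n)^{1/2}\log N$, which proves the claim.
\end{proof}

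Take nets of polynomial size in $\cI$ and $\Theta$, with mesh $\epsilon_0=N^{-1-1/\eta}$. Write $[y]$ and $[\theta]$ for nearest net points, after projecting onto $\Theta$ if necessary. The nets are used only in the proofs.

\begin{lemma}\label{lem:red}
Uniformly in $l$ and $y\in\cI$,
\[
\wh F^{(l)}(y)=F_{w_l}(y)+\xi_l([y],[\wh\theta])+O_p(\delta^\beta+\rho N^{-\nu}).
\]
\end{lemma}

\begin{proof}
Fix $l$ and a net point $(y,\theta)$, and define $\cB$ with $u=\epsilon=\epsilon_0$. In this paragraph we condition only on the identities and data of the donors of bin $l$. The other covariates are then i.i.d.\ with a law within $O(\delta)$ of $P_\bC$ in total variation. The donors form a fraction $O(\delta)$ of the templates. Apply Hoeffding's inequality to $\one_\cB$ and to the integrand defining $\widetilde F^{(l)}(y,\theta)$. A union bound shows that their averages over the $N$ templates differ from their $P_\bC$-integrals by $O_p(\delta+\sqrt{\log N/N})$, uniformly over bins and net points.

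Here $v\lesssim1/n$. By \eqref{bad} and (U), $P_\bC(\cB)\le\mu_\theta(\cB)+\kappa\delta=O_p(N^{\gamma/2}b)$ uniformly. Passing from $(y,\wh\theta)$ to $([y],[\wh\theta])$ affects only the templates in the set $\cB$ of that net point. Thus
\[
\wh F^{(l)}(y)=\widetilde F^{(l)}([y],[\wh\theta])+O_p(N^{\gamma/2}b).
\]
Lemma \ref{lem:bal} controls $\E\widetilde F^{(l)}(y,\theta)$ for every fixed $\theta$. Since $\|[\wh\theta]-\theta_0\|=O_p(b)$, the result follows from \eqref{tune}.
\end{proof}

\paragraph{Leaving out a window.} Write $\psi_j=\psi(W_j,\bC_j)$ and $\bar\theta=[\theta_0+N^{-1}\sum_j\psi_j]$. For a set $A$ of $O(k)$ bins, define $\bar\theta_A$ in the same way, with $\psi_j$ replaced by $\E[\psi_j\mid\cG]$ for the donors of those bins. Given $\cG$, $\bar\theta_A$ is independent of these donors. There are $O(Nh)$ of them, so by Hoeffding's inequality it is overwhelming that $\|\bar\theta-\bar\theta_A\|\lesssim N^{\gamma/2}(h/N)^{1/2}$. Since $n(h/N)^{1/2}=\delta/\rho\le N^{-\gamma}$,
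\begin{equation}\label{close}
n\|\bar\theta-\bar\theta_A\|\lesssim N^{-\gamma/2}\ \text{ on an overwhelming event},\qquad n\|[\wh\theta]-\bar\theta\|=O_p(\delta).
\end{equation}

\section{Proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:mm}}

Let $T_w(y,\theta)=\sum_la_l(w)\xi_l(y,\theta)$ and $T(w,\tau)=T_w([q_\tau(w)],\bar\theta)$. By \eqref{mz} and Lemma \ref{lem:mom},
\begin{equation}\label{T}
\|T_w(y,\theta)\|_m\asymp\rho,\qquad\|T_w(y,\theta)-T_w(y',\theta')\|_m\lesssim\rho N^{-\nu},
\end{equation}
the second bound holding for pairs that are close in the sense of that lemma. Principle (U) applies to all such pairs of net points and all $w\in\{0,1/N,\dots,1\}$. The resulting bounds extend to every $w$, because moving $w$ by $1/N$ within a bin changes $T_w$ by at most $\kappa\rho^2$.

Put $r_N=h^\beta+\rho N^{-\nu}$. Lemma \ref{lem:red}, \eqref{weights} and Taylor's formula give, uniformly,
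\[
\wh F_w(y)=F_w(y)+T_w([y],[\wh\theta])+O_p(r_N).
\]
In particular $\sup_{w,y\in\cI}|\wh F_w(y)-F_w(y)|=O_p(N^{-\nu})$. For any fixed $\nu_0>0$, \eqref{close} and \eqref{T} further give
\begin{equation}\label{local}
\wh F_w(y)=F_w(y)+T(w,\tau)+O_p(r_N)\quad\text{uniformly for }|y-q_\tau(w)|\le N^{-\nu_0}.
\end{equation}

Let $|u-\tau|\le N^{-\gamma/2}$. The lower bound on $f_w$ shows that $\wh q_u(w)-q_\tau(w)=O_p(N^{-\nu})$ uniformly, so $\wh q_u(w)$ lies inside $\cI$ with probability tending to one. As $\wh F_w$ is a right-continuous step function, $\wh F_w(\wh q_u(w)-)\le u\le\wh F_w(\wh q_u(w))$. This does not require monotonicity. Applying \eqref{local} to both inequalities yields, uniformly in $(w,\tau,u)$,
\begin{equation}\label{inv}
F_w(\wh q_u(w))=u-T(w,\tau)+O_p(r_N).
\end{equation}
Equations \eqref{local} and \eqref{inv} prove \eqref{bahadur}.

For fixed $(w,\tau)$, \eqref{close} and \eqref{T} let us replace $\bar\theta$ by $\bar\theta_{A_w}$ in $T(w,\tau)$, at a cost of $o_p(\rho)$. Given $\bar\theta_{A_w}$, the resulting variable is centred with variance $O(\rho^2)$. This proves the pointwise rate.

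For the uniform rate we use the Fuk--Nagaev inequality (Nagaev 1979). For independent centred $\zeta_l$ and $m\ge2$, it states that
\[
\PP\Big(\Big|\sum_l\zeta_l\Big|>x\Big)\le C_mx^{-m}\sum_l\E|\zeta_l|^m+2\exp\Big(-c_mx^2\Big/\sum_l\E\zeta_l^2\Big).
\]
For $\zeta_l=a_l(w)\xi_l(y,\theta)/\rho$, the two sums are $O(k^{1-m/2})$ and $O(1)$. Since $k\ge N^\gamma$, we can take $m$ large and then $x$ a large multiple of $\sqrt{\log N}$, so that a union bound over the grid and the nets tends to zero. Hence $\sup|T(w,\tau)|=O_p(\rho\sqrt{\log N})$, and Theorem \ref{thm:rate} follows.

In Corollary \ref{cor:mm}, the restrictions on $a$ ensure \eqref{tune} and $k\ge N^\gamma$ for some $\gamma>0$, which gives the upper bounds. For the lower bounds, let $W$ and a scalar $\bC$ be independent and uniform on $[0,1]$, with $s_\theta(t,\bc)=\bc$ and $H\equiv1$. Let $Y=m_0(W)+\epsilon_Y$, with independent standard normal noise and $m_0$ in a small H\"older ball. The assumptions hold, and $q_\tau=m_0+\Phi^{-1}(\tau)$, where $\Phi$ is the standard normal distribution function. In this regression model the two stated rates are the pointwise and uniform minimax rates (Stone 1980, 1982). \qed

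\section{Proofs of Theorem \ref{thm:clt} and Corollary \ref{cor:qee}}

Include $y=q_\tau(w)$ in the net and put $A=A_w$. By \eqref{close}, \eqref{T} and \eqref{inv},
\[
F_w(\wh q_\tau(w))-\tau=-T_w(y,\bar\theta_A)+o_p(\rho).
\]
Conditioning on the units outside the bins of $A$ fixes $\bar\theta_A$ and leaves the law of those bins unchanged. The function $t\mapsto\E e(t,\bC)=\int H(t,\cdot)g_{t,\theta_0}$ is continuous. Let $\bar e$ be its value at $w$. It suffices to find the limit law of $T_w(y,\theta)$ along deterministic sequences with
\[
\|\theta-\theta_0\|\le N^{(\gamma-1)/2},\qquad\max_{l\in A}|n_l/(2n)-\bar e|\to0.
\]

\paragraph{Step 1: ideal donors.} In distribution, $\one(Y_j\le y)$ can be written as $\one\{U_j\le F_\theta(y\mid W_j,S_j)\}$ with independent uniform $U_j$. Use the same $U_j$ for the ideal donors. Let $V_j$ be $1/M$ times the $g^*$-mass of the scores matched to ideal donor $j$. By \eqref{couple}, $\widetilde F^{(l)}(y,\theta)$ differs from
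\[
\sum_jV_j\one\{U_j\le F_\theta(y\mid W_j^*,S_j^*)\}
\]
by $O(bN^{\gamma/2}\log N)=o(\rho)$ in $L^1$. Here and below $j$ runs over bin $l$. Since $\sum_l|a_l(w)|\lesssim1$, we may use these sums instead. By \eqref{gaps}, $\E\sum_jV_j^4\lesssim n^{-3}$.

\paragraph{Step 2: approximating the regression.} Fix $\epsilon>0$. The densities $g_{t,\theta}$ are uniformly integrable by Assumption \ref{a4}. So there is a Lipschitz $\varphi$ with values in $[1/\kappa,1-1/\kappa]$ that is within $\epsilon$ of $F_{\theta_0}(y\mid w,\cdot)$ in every $L^1(g_{t,\theta})$. Call a donor \emph{discordant} if its indicator differs from $\one\{U_j\le\varphi(S_j^*)\}$. By \eqref{cont}, this has probability $O(\epsilon)$ for large $N$.

Consider the difference between the two weighted sums of indicators. Deleting donor $j$ changes it by at most $2V_j$, and does not change it unless some discordant donor is within $M$ ranks of $j$. By \eqref{es} and Cauchy--Schwarz, its variance is $\lesssim(n^{-3}\cdot n\epsilon)^{1/2}=\epsilon^{1/2}/n$. The bins are independent, so using $\varphi$ changes the centred sum over bins by $O(\epsilon^{1/4}\rho)$ in $L^2$.

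\paragraph{Step 3: the noise term.} As in the proof of Lemma \ref{lem:bal} under (b), the $g^*$-average matching distance is $O(\Gamma^*)$. Hence $\sum_jV_j\varphi(S_j^*)=\int\varphi g^*+O(\Gamma^*)$. After centring, this term is $o(\rho)$ in $L^1$. What remains is
\begin{equation}\label{noise}
\sum_la_l(w)\sum_jV_j\big[\one\{U_j\le\varphi(S^*_j)\}-\varphi(S_j^*)\big].
\end{equation}
Given the scores, its terms are independent, centred and uniformly $O_p(\rho^2\log N)=o_p(\rho)$.

\paragraph{Step 4: the variance.} Order the ideal scores, and now let $D_i$ denote their $p^*$-spacings. For $M<i\le n_l-M$, the donor of rank $i$ is matched to the scores between $(S^*_{(i-M)}+S^*_{(i)})/2$ and $(S^*_{(i)}+S^*_{(i+M)})/2$. On the event $M\Gamma^*\le z$, its weight is therefore within a factor $\exp\{\pm\omega(S_{(i)}^*)\}$ of
\[
\frac{g^*}{p^*}(S^*_{(i)})\,\bar D_i,\qquad\bar D_i=\frac{D_{i-M}+\dots+D_{i+M-1}}{2M}.
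\]
By \eqref{osc}, this factor is $1+o(1)$ for all but $o_p(n)$ donors. By Cauchy--Schwarz and the fourth moment bounds, any $o_p(n)$ donors contribute $o_p(1)$ to $n_l\sum V_j^2$ and to $n_l\sum\bar D_i^2$.

Represent the spacings as normalized independent standard exponentials. The mean of $2M$ such exponentials has second moment $1+1/(2M)$. The law of large numbers gives, uniformly in $i'\le n_l-M$,
\[
n_l\sum_{M<i\le i'}\bar D_i^2=\Big(1+\frac1{2M}\Big)\frac{i'}{n_l}+o_p(1).
\]
We have $g^*/p^*=\bar e_l/H(w_l,\cdot)$ with $\bar e_l=\int H(w_l,\cdot)g^*$. So $\chi=\varphi(1-\varphi)(g^*/p^*)^2$ is bounded and has bounded variation, uniformly. Summation by parts gives
\[
n_l\sum_jV_j^2\,\{\varphi(1-\varphi)\}(S_j^*)=\Big(1+\frac1{2M}\Big)\frac1{n_l}\sum_j\chi(S_j^*)+o_p(1).
\]
By Assumptions \ref{a3} and \ref{a4}(a), $g^*$ converges weakly to $g_{w,\theta_0}$. Thus $\bar e_l\to\bar e$, and the right side converges in probability to $\bar e\,v_\varphi$, where
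\[
v_\varphi=\Big(1+\frac1{2M}\Big)\int\frac{\varphi(1-\varphi)}{H(w,\cdot)}\,g_{w,\theta_0}.
\]
This holds along every choice of $l\in A$. The left side is bounded in $L^2$, so the convergence holds in $L^1$, uniformly in $l\in A$. The conditional variance of \eqref{noise} is therefore $\{v_\varphi+o_p(1)\}\sum_la_l(w)^2/(2n)$, and Lindeberg's theorem applies.

Letting $\epsilon\to0$ gives $v_\varphi\to f_w(y)^2\Sigma_\tau(w)$. Step 2 and the differentiability of $F_w$ at $y$ complete the proof of Theorem \ref{thm:clt}. For Corollary \ref{cor:qee}, leave out $A_w\cup A_{w'}$ instead. The two windows are eventually disjoint, so the two sums are conditionally independent. \qed

\section{Proof of Theorem \ref{thm:band}}

We use three facts about the maximum $\mathsf M$ of a centred Gaussian vector with $d\ge2$ coordinates of unit variance.
\begin{itemize}
\item[(G1)] $\sup_u\PP(|\mathsf M-u|\le\epsilon)\lesssim\epsilon\sqrt{\log d}$.
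\item[(G2)] If two correlation matrices differ entrywise by at most $\epsilon$, the corresponding maxima are within Kolmogorov distance $O(\epsilon^{1/3}\{1\vee\log(d/\epsilon)\}^{2/3})$.
\item[(G3)] $\Phi^{-1}(\PP(\mathsf M\le u+t))\ge\Phi^{-1}(\PP(\mathsf M\le u))+t$ for $t\ge0$.
\end{itemize}
The first two are Theorems 3 and 2 of Chernozhukov, Chetverikov and Kato (2015). The third follows from Gaussian isoperimetry (Borell 1975). For polynomial $d$, (G2) and (G3) show that a change of $O(N^{-\nu_0})$ in the correlations moves the $(1-\alpha)$ quantile of $\mathsf M$ by $O(N^{-\nu})$.

Let $x=(w,\tau,\pm)$ range over $\mathbb G\times\{+,-\}$, and let $\theta$ range over the net. Put
\[
\sigma_x(\theta)=\|T_w([q_\tau(w)],\theta)\|_2,\qquad
X_{xl}(\theta)=\pm\frac{a_l(w)\xi_l([q_\tau(w)],\theta)}{\sigma_x(\theta)},\qquad X_x=\sum_lX_{xl}.
\]
Given $\cG$, take centred Gaussian fields $(G_{xl}(\theta))_{x,\theta}$ with the same covariances as $(X_{xl}(\theta))_{x,\theta}$, independent over $l$ and of the data. Let $G_x=\sum_lG_{xl}$, and let $c(\theta)$ be the $(1-\alpha)$ quantile of $\max_xG_x(\theta)$.

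We avoid comparing the matches under $\bar\theta$ with those under $\theta_0$, since they can be very different when $\delta\gtrsim N^{-1/2}$. The next lemma keeps the random parameter on both sides.

\begin{lemma}\label{lem:gauss}
If $u_N=O(N^{-\nu_0})$ for some $\nu_0>0$, then $\PP(\max_xX_x(\bar\theta)\le c(\bar\theta)+u_N)\to1-\alpha$.
\end{lemma}

\begin{proof}
Write $\bar\theta_x=\bar\theta_{A_w}$. Lemma \ref{lem:mom} and \eqref{T} give $\|X_{xl}\|_m\lesssim k^{-1/2}$ and $\|X_x\|_m\lesssim1$. They also give $\|X_x(\theta)-X_x(\theta')\|_m\lesssim N^{-\nu}$ when $n\|\theta-\theta'\|\lesssim N^{-\gamma/2}$. The same bounds hold for $G$, and $|c(\theta)-c(\theta')|\lesssim N^{-\nu}$ for such pairs.

By (U) and \eqref{close}, there is a small positive power $\Lambda$ of $N$ such that $k^{1/2}\ge\Lambda^7$ and the following event $\mathcal E$ is overwhelming:
\begin{itemize}
\item all $|X_{xl}(\theta)|$ and $|G_{xl}(\theta)|$ are at most $\Lambda k^{-1/2}$, and all $|X_x(\theta)|$ and $|G_x(\theta)|$ are at most $\Lambda$;
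\item replacing $\bar\theta$ by any $\bar\theta_x$ changes $c$, every $X_{x'}$ and every $G_{x'}$ by at most $\Lambda^{-4}$.
\end{itemize}
Below there are polynomially many terms, all with polynomially bounded moments. By Cauchy--Schwarz, the complement of $\mathcal E$ contributes $o(1)$ in total.

Let $\phi$ be a smooth function that falls from $1$ to $0$ on an interval of length $1/\Lambda$, with $|\phi^{(i)}|\lesssim\Lambda^i$ for $i\le3$. Define
\[
\Upsilon(z)=\phi\Big(\Lambda^{-1}\log\sum_xe^{\Lambda z_x}\Big),\qquad\pi_x(z)=e^{\Lambda z_x}\Big/\sum_{x'}e^{\Lambda z_{x'}}.
\]
Differentiation gives
\[
|\partial_x\Upsilon|\lesssim\Lambda\pi_x,\qquad\sum_{x'}|\partial_{xx'}\Upsilon|\lesssim\Lambda^2\pi_x,\qquad\sum_{x',x''}|\partial_{xx'x''}\Upsilon|\lesssim\Lambda^3\pi_x.
\]
Also $\sum_x\pi_x=1$, and $\pi_x(z')\lesssim\pi_x(z)$ whenever $\|z'-z\|_\infty\lesssim1/\Lambda$.

For $t\in[0,\pi/2]$, set $U_x=X_x\sin t+G_x\cos t-c$ and $\dot U_x=X_x\cos t-G_x\sin t$, as functions of $\theta$. Then
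\[
\frac d{dt}\E\Upsilon(U(\bar\theta))=\sum_x\E\big[\partial_x\Upsilon(U(\bar\theta))\,\dot U_x(\bar\theta)\big].
\]
In the term indexed by $x$, replace $\bar\theta$ by $\bar\theta_x$ throughout. On $\mathcal E$ the error is $\lesssim\pi_x(U(\bar\theta))/\Lambda$. The total error is thus $O(1/\Lambda)+o(1)$.

Now condition on the units outside the bins of $A_w$, which fixes $\bar\theta_x$. At this parameter value, let $U^l=(X_{x'l}\sin t+G_{x'l}\cos t)_{x'}$ and $\dot U_{xl}=X_{xl}\cos t-G_{xl}\sin t$, so that $\dot U_x=\sum_{l\in A_w}\dot U_{xl}$. For $l\in A_w$, the pair $(U^l,\dot U_{xl})$ is conditionally independent of $U-U^l$. Moreover $\dot U_{xl}$ is centred, and it is uncorrelated with $U^l$ because the covariances of $X$ and $G$ agree.

Expand $\partial_x\Upsilon(U)$ about $U-U^l$ and multiply by $\dot U_{xl}$. The constant and linear terms have mean zero. On $\mathcal E$ the remainder is $\lesssim\Lambda^6k^{-3/2}\pi_x(U(\bar\theta))$. Summing over $l\in A_w$ and over $x$ gives $O(\Lambda^6k^{-1/2})=O(1/\Lambda)$.

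The derivative is therefore $o(1)$, uniformly in $t$ and in the location of $\phi$. The argument of $\phi$ is within $O(\log N/\Lambda)$ of $\max_xz_x$. Given the data, (G1) applies to $G(\bar\theta)$. It follows that $\max_xX_x(\bar\theta)-c(\bar\theta)$ and $\max_xG_x(\bar\theta)-c(\bar\theta)$ are within Kolmogorov distance $o(1)$. The latter is nonpositive with probability exactly $1-\alpha$, and (G1) absorbs the shift $u_N$.
\end{proof}

We turn to the estimated quantities. By Theorem \ref{thm:rate},
\[
F_{w_l}(\wh q_\tau(w_l))-\tau=O_p(\rho\sqrt{\log N})=O_p(n^{-1/2}N^{-\nu}).
\]
If $l\in A_w$ and $|\tau-\tau'|\le1/N$, Assumption \ref{a5} also gives $\wh q_\tau(w_l)-q_{\tau'}(w)=O_p(N^{-\nu})$. Lemmas \ref{lem:mom} and \ref{lem:red}, with (U) and \eqref{close}, then give uniformly
\begin{equation}\label{resid}
\wh r_l(\tau)=\xi_l([q_{\tau'}(w)],\bar\theta)+O_p(n^{-1/2}N^{-\nu}).
\end{equation}
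By \eqref{mz}, each centred sum
\[
\sum_la_l(w)a_l(w')\big\{\xi_l(y,\theta)\xi_l(y',\theta)-\E[\xi_l(y,\theta)\xi_l(y',\theta)]\big\}
\]
has $L^m$ norm $O(\rho^2k^{-1/2})$. By (U) and \eqref{resid}, the bootstrap covariances $\sum_la_l(w)a_l(w')\wh r_l(\tau)\wh r_l(\tau')$ are within $O_p(\rho^2N^{-\nu})$ of the covariances of $T_w([q_\tau(w)],\theta)$, evaluated at $\theta=\bar\theta$. Consequently, uniformly on $\mathbb G$,
\begin{equation}\label{crit}
\wh\sigma(w,\tau)/\sigma_x(\bar\theta)=1+O_p(N^{-\nu}),\qquad\wh c=c(\bar\theta)+O_p(N^{-\nu}),\qquad\wh c\lesssim\sqrt{\log N}.
\end{equation}
Every $(w,\tau)$ is within $1/N$, in each coordinate, of a point of $\mathbb G$ in the same bin. By \eqref{weights}, \eqref{T} and \eqref{resid}, passing to that point changes $T$ and $\wh\sigma$ by $O_p(\rho N^{-\nu})$.

Apply \eqref{inv} with $u=\tau\pm\wh c\,\wh\sigma(w,\tau)$. Uniformly,
\[
F_w(\wh q_{\tau\pm\wh c\,\wh\sigma(w,\tau)}(w))-\tau=\pm\wh c\,\wh\sigma(w,\tau)-T(w,\tau)+O_p(\rho N^{-\nu}).
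\]
This gives the width. The function $F_w$ is strictly increasing on $\cI$. So, for a small $\nu>0$ and with probability tending to one, the coverage event lies between the two events $\{\max_xX_x(\bar\theta)\le c(\bar\theta)\mp N^{-\nu}\}$. Lemma \ref{lem:gauss} gives the limit $1-\alpha$.

Finally, for a single index, $X_x(\bar\theta)=X_x(\bar\theta_x)+o_p(1)$. Given $\bar\theta_x$, the latter is a standardized sum of independent terms whose third absolute moments add up to $O(k^{-1/2})$. Lyapunov's theorem, \eqref{inv} and \eqref{crit} prove the last assertion. \qed

\section{Proof of Proposition \ref{prop}}

Let $\bC$ be uniform on $[0,1]$, with $s_\theta(t,\bc)=\bc$ and $\wh\theta=\theta_0$. Let $Y=m_0(W,\bC)+\epsilon_Y$, where $|m_0|\le1$ and the noise is independent and standard normal. In both cases below $F_t$ does not depend on $t$, and the assumptions hold with alternative (a). Also $n\le n_l\le3n$ outside an exponentially unlikely event.

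Suppose $\delta\ge1/n$. Take $e(t,\bc)=1+(t-\frac12)(\bc-\frac12)$ on $[0,1]$. Let $m_0$ equal $\operatorname{sgn}(\bc-\frac12)$ on the right half of each bin and the negative of this on the left half. The covariates and the bin labels determine the matches. Given these, a donor with covariate $\bc$ has
\[
\E m_0=\frac{\delta|\bc-\frac12|}{2e(w_l,\bc)},\qquad\PP(Y\le0)=\tfrac12-\{\Phi(1)-\tfrac12\}\,\E m_0.
\]
The mean matching distance tends to zero, so the expected matched average of $|\bc-\frac12|$ tends to $1/4$. Since $F_t(0)=1/2$, the bias is at most a negative constant times $\delta$.

Suppose $\delta<1/n$. Take $e\equiv1$ on $[0,1]$ and $m_0=\one(\bc\le z)$ with $z=1/(12n)$. For a template from outside the bin, consider the density of the matched covariate at $s\le z$. Split the integral over the template value at $s$ and at $(1+s)/2$. This bounds the density by
\[
n_ls+\tfrac12+n_ls^{n_l-1}\le\tfrac34+o(1).
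\]
Templates from inside the bin match themselves and form a vanishing fraction. The expected matched mass of $[0,z]$ is therefore at most $\{3/4+o(1)\}z$. The bias is at least $\{\Phi(0)-\Phi(-1)\}\{1/4-o(1)\}z$, which is of order $1/n$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Abadie, A. and Imbens, G. W. (2008). On the failure of the bootstrap for matching estimators. \emph{Econometrica} 76, 1537--1557.

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. \emph{J. Bus. Econom. Statist.} 29, 1--11.

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. \emph{Econometrica} 84, 781--807.

Ai, C., Huang, W. and Zhang, Z. (2026). Data-driven uniform inference for general continuous treatment models via minimum-variance weighting. arXiv:2602.01595.

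Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

Brown, L. D., Cai, T. T. and Zhou, H. H. (2008). Robust nonparametric estimation via wavelet median regression. \emph{Ann. Statist.} 36, 2055--2084.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \emph{Econometrica} 75, 259--276.

Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.

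Galvao, A. F. and Wang, L. (2015). Uniformly semiparametric efficient estimation of treatment effects with a continuous treatment. \emph{J. Amer. Statist. Assoc.} 110, 1528--1542.

Hirano, K. and Imbens, G. W. (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, Wiley, 73--84.

Jiang, S., Li, R., Ma, S. and Zhang, Z. (2026). Causal inference on quantile dose-response functions via ReLU least squares weights. arXiv:2612.26083.

Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Stat. Soc. B} 79, 1229--1245.

Kissel, N. and Lei, J. (2022). Black-box model confidence sets using cross-validation with high-dimensional Gaussian comparison. arXiv:2211.04958.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.

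Merlo, L., Dominici, F., Petrella, L., Salvati, N. and Wu, X. (2023). Estimating causal quantile exposure response functions via matching. arXiv:2308.01628.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 745--789.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.

Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

Su, L., Ura, T. and Zhang, Y. (2019). Non-separable models with high-dimensional data. \emph{J. Econometrics} 212, 646--677.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

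Waernbaum, I. (2012). Model misspecification and robustness in causal inference: comparing matching with doubly robust estimation. \emph{Stat. Med.} 31, 1572--1581.

Woodruff, R. S. (1952). Confidence intervals for medians and other position measures. \emph{J. Amer. Statist. Assoc.} 47, 635--646.

Wu, X., Mealli, F., Kioumourtzoglou, M.-A., Dominici, F. and Braun, D. (2024). Matching on generalized propensity scores with continuous exposures. \emph{J. Amer. Statist. Assoc.} 119, 757--772.

\endgroup
\end{document}
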